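# How Far from Diagonal Can Private Weighting Ratios Be in Distributed LQR Formation Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed Linear Quadratic Regulator (LQR) formation algorithm of Ma, Spurgeon, Li and Chen, each agent keeps its weighting ratio $R_i^{-1}Q_i$ private, and convergence is proved for diagonal weights on a tree. This paper determines how much cross-coupling can be admitted while the diagonal entries remain private and unrestricted. In every row of $Q_i^{-1}R_i$, the absolute off-diagonal sum is limited to $\theta$ times the diagonal entry. For diagonal $Q_i$, this is a condition on $R_i$ alone. The path-loss exponent lies in $(1,2]$, and the penalty sequence is square summable but not summable. The largest $\theta$ that guarantees exact formation for at most $N$ agents, in all state dimensions, is shown to be
$$(1+o(1))\sqrt{\frac{2}{\nu\ln N}},$$
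where $\nu=1$ for paths, $\nu=2$ for trees and $\nu=3$ for connected undirected graphs, all with unit edge weights. In each fixed dimension $n\ge2$, the same formula holds up to a factor between $1$ and $\pi/2$. Thus arbitrarily small cross terms can destabilise a sufficiently long planar platoon, yet $\theta=0.2$ is safe on every tree with up to a million agents. If each agent's diagonal entries lie within a factor $\kappa$ of one another, the tolerance for networks of unlimited size has exact order $(\ln\kappa)^{-1/2}$ in fixed dimension $n\ge2$. A common quadratic Lyapunov matrix certifies only $O(\kappa^{-1/2})$.

## I. INTRODUCTION

Differential privacy has recently been used to protect the control preferences of cooperating agents. In the framework of [1]–[3], every agent repeatedly solves a finite-horizon LQR problem with its neighbours' received states held fixed. Ma, Spurgeon, Li and Chen [1] identify the weighting ratio $R_i^{-1}Q_i$ as the information to be protected, and they study the protection supplied by distance-dependent channel noise.

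Privacy of the ratios also affects the designer, who can no longer compute the closed-loop eigenvalues. Convergence must follow from a public rule that each agent can check alone. The rule in [1] is that $Q_i$ and $R_i$ are diagonal, which makes every feedback gain symmetric and positive definite. However, coupled or misaligned actuators produce cross terms in the control cost. The ratio is then generally non-symmetric. Its symmetric part can be indefinite however small the cross terms are, because the entries of $Q_i$ may differ widely. The earlier study [2] admits full weights but treats the resulting gains as positive definite.

Non-symmetric gains are known to give consensus when their symmetric parts are positive definite [4]. A change of coordinates extends this result to gains with a common quadratic Lyapunov matrix, and related sufficient conditions use matrix phases [5]. As Section IV shows, the quadratic test admits no cross terms at all when the diagonal entries are unrestricted. Loss of stability in growing networks is known for agents of order at least three, and for second-order agents on certain directed graphs [6]. Those results do not cover the present single integrators on undirected graphs.

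This leads to the following question: *how large may the cross terms be if the formation is to converge for every choice of the private diagonal entries?*

The answer depends on a maximum-norm resolvent estimate for a Laplacian with node masses. Crouzeix and Thomée [7] derived estimates of this kind from weighted $\ell_p$ inequalities (see also [8]). That route loses a factor depending on the spread of the masses. Here the masses are the private data, so an estimate uniform in them is required.

The contributions are as follows.

1. **A convergence guarantee independent of the diagonal entries.** An explicit resolvent bound is proved for every connected graph, uniformly over all positive masses. It gives a cross-term tolerance that depends only on the number of edges and the diameter (Theorem 1).

2. **Divergent formations and the sharp tolerance.** Networks with diagonal $Q_i$ and nearly identity $R_i$ are constructed in which the mean-square error diverges (Theorem 2). They match the guarantee for paths, trees and general graphs. The leading constant is matched when the dimension is unrestricted, and is matched within $\pi/2$ in the plane (Corollary 1).

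3. **A tolerance independent of the network size.** When each agent's diagonal entries lie within a factor $\kappa$ of one another, the tolerance has exact order $(\ln\kappa)^{-1/2}$ for fixed $n\ge2$ (Theorem 3).

These results concern convergence. No differential privacy budget is claimed or used.

Section II states the model and the problem. Section III proves the results, Section IV evaluates them numerically, and Section V concludes.

*Notations:* The imaginary unit is $\mathrm i$. The Euclidean norm is $\|\cdot\|$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector or the largest absolute row sum of a matrix. The relation $A\succ0$ means that $A$ is symmetric positive definite. The letter $C$ denotes a positive constant whose value may change.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Multi-agent System and Communication Noise

Consider $N\ge2$ agents with deterministic initial states and dynamics
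$$x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t)\in\mathbb R^n .$$
They communicate over a connected simple undirected graph $\mathcal G$ with unit edge weights, $N_{\mathcal E}$ edges and diameter $d_{\mathcal G}$. The neighbour sets are $\mathcal N_i$, the incidence matrix is $B$, and the Laplacian is $\mathcal L=B^\top B$.

The desired offsets have the form $d_{ij}=x_i^\star-x_j^\star$, which is no restriction on a tree. With $\mathcal B=B\otimes\mathbf I_n$, the tracking error is $\xi=\mathcal B(x-x^\star)$.

As in [1], agent $i$ receives $\hat x_{ij}=x_j+\eta_{ij}$. Given the past $\mathcal F_t$ and the current shadowing factors, the link noises are independent, with
$$\eta_{ij}(t)\sim\mathcal N\Big(0,\Big(s_j+\frac{z_i\|x_i(t)-x_j(t)\|^\alpha}{C_0^2\,\mathcal X_{ij}^2(t)}\Big)\mathbf I\Big).$$
Here $s_j,z_i,C_0>0$. The factors $\mathcal X_{ij}(t)$ are independent of the past and have a fixed, possibly degenerate, log-normal law.

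### B. Finite-Horizon LQR-Based Cooperative Control

Let $Q_i,R_i\succ0$, let $T$ be the horizon, and let $c(t)$ be the public penalty sequence. Algorithm 1 of [1] applies
$$u_i(t)=c(t)K_{i,t}\sum_{j\in\mathcal N_i}\big(\hat x_{ij}(t)+d_{ij}-x_i(t)\big),\tag{1}$$
where $K_{i,t}$ is the first $n\times n$ block of
$$\big(\bar R_i+c(t)|\mathcal N_i|\,\Phi^\top\bar Q_i\Phi\big)^{-1}\Phi^\top\bar Q_i(\mathbf 1_T\otimes\mathbf I_n).$$
Here $\bar Q_i=\mathbf I_T\otimes Q_i$ and $\bar R_i=\mathbf I_T\otimes R_i$. The matrix $\Phi$ has identity blocks on and below the diagonal, and zero blocks above it. Consequently,
$$K_{i,t}=TR_i^{-1}Q_i+O(c(t))\quad\text{as }c(t)\to0.\tag{2}$$

The following assumption is in force throughout. Its condition on $c$ is the exact-convergence regime of [1, Corollary 1].

**Assumption 1.** The path-loss exponent satisfies $1<\alpha\le2$. The sequence $c$ is positive and belongs to $\ell_2\setminus\ell_1$.

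### C. Coupled Weighting Ratios

The private database is $D=\{R_i^{-1}Q_i\}_{i=1}^N$. Write $M_i=Q_i^{-1}R_i$ for the inverse ratio.

**Definition 1.** Let $0\le\theta<1$. The database is *$\theta$-coupled* if every $M_i$ has a positive diagonal and
$$\sum_{q'\ne q}\big|[M_i]_{qq'}\big|\le\theta\,[M_i]_{qq},\qquad q=1,\dots,n.\tag{3}$$
Its *anisotropy* is $\max_{i,q,q'}[M_i]_{qq}/[M_i]_{q'q'}$.

The databases of [1] are $0$-coupled. If $Q_i$ is diagonal, it cancels from (3), leaving $\sum_{q'\ne q}|[R_i]_{qq'}|\le\theta[R_i]_{qq}$. The rule then places no constraint on the ratios $[Q_i]_{qq}/[R_i]_{qq}$ that [1] seeks to protect.

### D. Problem Statement

Let graph classes $1$, $2$ and $3$ consist of the paths (platoons), the trees and all connected graphs, respectively.

**Problem 1.** Let $\theta_\nu(N,n)$ be the supremum of those $\theta$ for which $\xi(t)\to0$ in mean square for every graph of class $\nu$ with at most $N$ agents and every $\theta$-coupled database in dimension $n$. Determine the asymptotic behaviour of $\theta_\nu(N,n)$ and of $\theta_\nu(N)=\inf_n\theta_\nu(N,n)$.

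## III. MAIN RESULTS

### A. Convergence Analysis

The stochastic problem is first reduced to the pencil
$$P(\lambda)=\lambda\,\mathrm{diag}\{M_1,\dots,M_N\}+\mathcal L\otimes\mathbf I_n .$$
The reduction is a standard Lyapunov argument, given in the Appendix.

**Lemma 1.** Let the database be $\theta$-coupled. The following statements hold for every initial state.

(a) If $P(\lambda)$ is nonsingular whenever $\lambda\neq0$ and $\operatorname{Re}\lambda\ge0$, then $\xi(t)\to0$ almost surely (a.s.) and in mean square.

(b) If $P(\lambda)$ is singular for some $\lambda$ with $\operatorname{Re}\lambda>0$, then $\mathbb E\|\xi(t)\|^2\to\infty$.

For masses $m\in(0,\infty)^N$ and $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$, define
$$H_m(\lambda)=\lambda\big(\mathcal L+\lambda\,\mathrm{diag}(m)\big)^{-1}\mathrm{diag}(m).$$
The inverse exists because $y^*\mathcal Ly+\lambda\sum_vm_v|y_v|^2\ne0$ for $y\ne0$.

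**Lemma 2.** For all such $m$ and $\lambda$,
$$\|H_m(\lambda)\|_\infty\le\Gamma\triangleq1+\sqrt{1+\tfrac12\ln(1+\Omega)},\tag{4}$$
where $\Omega=2N_{\mathcal E}d_{\mathcal G}$. If $\mathcal G$ is a path, (4) also holds with $\Omega=4N\ln(2N)$.

*Proof.* Rescale $m$ so that $|\lambda|=1$. Fix a node $o$, and let $y$ solve
$$(\mathcal Ly)_v+\lambda m_vy_v=\mathbb 1_{\{v=o\}}.\tag{5}$$
Write $y_v=a_ve^{\mathrm i\varphi_v}$ with $a_v\ge0$. The matrix in (5) equals its transpose. Hence the absolute sum of row $o$ of $H_m(\lambda)$ is $\sum_vm_va_v$.

The moduli are controlled first, by Kato's inequality. Multiplying (5) by $e^{-\mathrm i\varphi_v}$ and taking real parts gives
$$(\mathcal La)_v\le\mathbb 1_{\{v=o\}}.\tag{6}$$
For an edge $vw$ with $a_v>a_w$, sum (6) over the nodes at which $a$ is at least $a_v$. Internal edges cancel and every boundary edge contributes positively, so $a_v-a_w\le1$. Therefore $a_{\max}-a_{\min}\le d_{\mathcal G}$. On a path, summing (6) over end segments not containing $o$ also shows that $a$ is nondecreasing towards $o$ on both sides.

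Next, for $\tau>0$, introduce the test function
$$F_v=(\beta_v+\mathrm i\operatorname{Im}\lambda)e^{\mathrm i\varphi_v},\qquad
\beta_v=\sqrt{(\operatorname{Re}\lambda)^2+\frac12\ln\frac{a_v+\tau}{a_{\min}+\tau}} .$$
Since $\beta_v\ge\operatorname{Re}\lambda\ge0$,
$$\operatorname{Re}(\bar F_v\lambda y_v)=a_v\big(\beta_v\operatorname{Re}\lambda+(\operatorname{Im}\lambda)^2\big)\ge a_v .$$
Multiply (5) by $\bar F_v$, sum over the nodes, and take real parts. This yields
$$\sum_vm_va_v+\sum_{\text{edges }vw}X_{vw}\le|F_o|\le\sqrt{1+\tfrac12\ln(1+d_{\mathcal G}/\tau)},\tag{7}$$
where $X_{vw}=\operatorname{Re}[(\bar F_v-\bar F_w)(y_v-y_w)]$.

It remains to bound $X_{vw}$ from below. Suppose that $\Delta=a_v-a_w\ge0$, and put
$$A_1=\beta_va_v+\beta_wa_w,\qquad A_2=\beta_va_w+\beta_wa_v,\qquad \varphi=\varphi_w-\varphi_v .$$
Expansion gives
$$X_{vw}=A_1-A_2\cos\varphi+(\operatorname{Im}\lambda)\Delta\sin\varphi\ge A_1-\sqrt{A_2^2+\Delta^2}.$$
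The inequality $\frac12\ln(x/x')\ge(x-x')/(x+x')$, valid for $x\ge x'>0$, implies
$$A_1^2-A_2^2=(\beta_v^2-\beta_w^2)(a_v^2-a_w^2)\ge\varrho\Delta^2,\qquad\varrho=\frac{a_v+a_w}{a_v+a_w+2\tau}.$$
The function $x\mapsto\sqrt{A_2^2+x^2}$ is $1$-Lipschitz, so
$$-X_{vw}\le(1-\sqrt\varrho)\Delta\le\frac{2\tau\Delta}{a_v+a_w+2\tau}
\le\min\Big\{2\tau,\ \tau\ln\frac{a_v+\tau}{a_w+\tau}\Big\}.\tag{8}$$

For a general graph, take $\tau=1/(2N_{\mathcal E})$. Then $\sum X_{vw}\ge-1$, and (7) gives (4).

On a path, the logarithms in (8) telescope on each side of $o$, so $\sum X_{vw}\ge-2\tau\ln(1+N/\tau)$. Take $\tau=1/(4\ln(2N))$. Since $1+N/\tau\le4N^2$, the sum is again at least $-1$. ∎

**Theorem 1.** Suppose that Assumption 1 holds and that the database is $\theta$-coupled with $\theta<1/\Gamma$, where $\Gamma$ is given by (4). Then, in every dimension and from every initial state, $\xi(t)\to0$ a.s. and in mean square.

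*Proof.* Let $P(\lambda)x=0$, with $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$. Let $x^q\in\mathbb C^N$ collect the $q$-th coordinates of the agents, and set $m^q_v=[M_v]_{qq}$. Then
$$x^q=-H_{m^q}(\lambda)f^q,\qquad f^q_v=\sum_{q'\ne q}\frac{[M_v]_{qq'}}{[M_v]_{qq}}x_v^{q'},\qquad|f_v^q|\le\theta\|x_v\|_\infty .\tag{9}$$
Lemma 2 gives $\|x\|_\infty\le\theta\Gamma\|x\|_\infty$. Hence $x=0$, and Lemma 1(a) applies. ∎

**Remark 1.** By transposing $P(\lambda)$, the same conclusion holds if all the $M_i$ satisfy (3) by columns. Rows and columns cannot be mixed across agents. For two agents with
$$M_1=\begin{bmatrix}\kappa&0\\0&1\end{bmatrix}\begin{bmatrix}1&\theta\\\theta&1\end{bmatrix},\qquad M_2=M_1^\top,$$
the error drift is a positive multiple of $-(M_1^{-1}+M_2^{-1})$ to first order in $c(t)$. This matrix has a positive eigenvalue once $\theta>2\sqrt\kappa/(1+\kappa)$.

### B. Divergence Analysis

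For real $\lambda>0$, the matrix $H_m(\lambda)$ is stochastic. By (9), any unstable mode of a $\theta$-coupled database must therefore oscillate.

Each coordinate can be regarded as a resistor–capacitor network, with the masses as capacitors. The construction below makes two tapered ladders drive one another through the cross terms. Tapered phase-shift oscillators and passive networks with voltage gain are classical [9], [10]. The task here is to find a taper that asymptotically attains (4).

Let $\rho_1,\dots,\rho_L>0$ be resistances, and put $r_k=\rho_1+\dots+\rho_k$. Fix an index $1\le b<L$ and a small $\epsilon>0$. For $r\ge r_b$, define
$$\omega(r)=\big(\epsilon^{-2}+2\ln(r/r_b)\big)^{-1/2},\qquad\omega_k=\omega(r_k).$$
Choose the masses
$$m_k=\omega_k\rho_k/r_k^2\quad(b<k\le L),\qquad m_k=0\quad\text{otherwise}.\tag{10}$$
Starting from $U_0=0$ and $J_1=1$, define for $1\le k\le L$
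$$U_k=U_{k-1}+\rho_kJ_k,\qquad J_{k+1}=J_k+\mathrm im_kU_k,\qquad g_k=\frac{\mathrm im_kU_k}{J_{L+1}}.\tag{11}$$
Finally, for an integer $p\ge1$, let $\mathcal Z_p$ be the convex hull of the $2p$-th roots of unity, and let
$$\gamma_p=\frac{2p}{\pi}\sin\frac{\pi}{2p}\in\Big[\frac2\pi,1\Big).$$

**Lemma 3.** There is an absolute constant $C$ such that the following holds for all sufficiently small $\epsilon$. If $\rho_k\le\epsilon r_k$ for every $k>b$, then the set $\{\sum_kg_k\zeta_k:\zeta_k\in\mathcal Z_p\}$ contains every complex number of modulus at most
$$(1-C\epsilon)\gamma_p\sqrt{\tfrac12\ln(r_L/r_b)}-C/\epsilon.\tag{12}$$

*Proof.* The impedances $Z_k=U_k/J_k$ satisfy
$$Z_1=\rho_1,\qquad Z_{k+1}=\rho_{k+1}+Z_k^+,\qquad Z_k^+=\frac{Z_k}{1+\mathrm im_kZ_k}.$$
By induction, $\operatorname{Re}Z_k>0$ and $\operatorname{Im}Z_k\le0$. Thus $|J_{k+1}/J_k|=|1+\mathrm im_kZ_k|\ge1$. In particular, no $J_k$ vanishes, and $|Z_k^+|\le|Z_k|\le r_k$.

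Note that $Z_k^+-Z_k=-\mathrm im_kZ_kZ_k^+$. Moreover, $\omega$ decreases and $(r\omega)'=\omega-\omega^3\ge(1-\epsilon^2)\omega$. Hence, for $k>b$,
$$|Z_k-r_k|\le\sum_{b<l<k}\omega_l\rho_l\le\int_{r_b}^{r_k}\omega\,dr\le\frac{r_k\omega_k}{1-\epsilon^2}.\tag{13}$$

The amplitudes are estimated next. Put $\delta_k=m_kr_k$, so that $\delta_k\le\epsilon\omega_k\le\epsilon^2$. From (13),
$$\ln\Big|\frac{J_{k+1}}{J_k}\Big|\le\frac{\delta_k\omega_k}{1-\epsilon^2}+\frac{\delta_k^2}2
\le(1+\epsilon)\frac{\omega_k^2\rho_k}{r_k}\le(1+\epsilon)\ln\frac{\omega_{k-1}}{\omega_k},$$
where the last step uses $(\ln\omega)'=-\omega^2/r$. The nondecreasing numbers $\sigma_k=|J_{k+1}/J_{L+1}|\le1$ therefore satisfy $\sigma_k\ge(\omega_L/\omega_k)^{1+\epsilon}$. Since $\rho_k/r_k\ge(1-\epsilon)\ln(r_k/r_{k-1})$,
$$\begin{aligned}
\Sigma\triangleq\sum_{k>b}\sigma_k\delta_k
&\ge(1-\epsilon)\,\omega_L^{1+\epsilon}\int_{r_b}^{r_L}\omega^{-\epsilon}\frac{dr}r
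\ge\frac{1-\epsilon}{2+\epsilon}\Big(\frac1{\omega_L}-\frac1\epsilon\Big)\\
&\ge(1-2\epsilon)\sqrt{\tfrac12\ln(r_L/r_b)}-\frac1\epsilon .
\end{aligned}\tag{14}$$
The integral is evaluated with the substitution $x=1/\omega$, for which $dr/r=x\,dx$.

Finally, consider the phases. By (13), $J_{k+1}/J_k=1+\mathrm i\delta_k(1+O(\epsilon))$. Arguments $\phi_k$ of $J_{k+1}/J_{L+1}$ can thus be chosen so that, for $k>b$,
$$\phi_k-\phi_{k-1}=\delta_k(1+O(\epsilon)),\qquad g_k=\mathrm i\sigma_k\delta_ke^{\mathrm i\phi_k}(1+O(\epsilon)).$$
Fix a direction $\psi$, and let $f(\phi)=\max_{\zeta\in\mathcal Z_p}\operatorname{Re}(\mathrm ie^{\mathrm i(\phi-\psi)}\zeta)$. This function is $2\pi$-periodic and $1$-Lipschitz, takes values in $[0,1]$, and has mean $\gamma_p$. The support function of the set in the lemma, in direction $\psi$, equals
$$\sum_k\max_{\zeta\in\mathcal Z_p}\operatorname{Re}(e^{-\mathrm i\psi}g_k\zeta)
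=\sum_{k>b}\sigma_k\int_{\phi_{k-1}}^{\phi_k}f\,d\phi+O(\epsilon\Sigma)
=\gamma_p\Sigma+O(\epsilon\Sigma+1).$$
The last equality follows by summation by parts, because $f-\gamma_p$ has a primitive bounded by $2\pi$ and $\sigma_k$ is monotone in $[0,1]$. All implied constants are absolute. The set is compact and convex, so (14) proves the claim. ∎

**Theorem 2.** Suppose that Assumption 1 holds. For every $a>1$ there is $N_0(a)$ with the following property. Let $N\ge N_0(a)$, $n\ge2$ and $\nu\in\{1,2,3\}$, and set
$$\theta=\frac{a}{\gamma_p}\sqrt{\frac2{\nu\ln N}},\qquad p=\lfloor n/2\rfloor .$$
Then there are a graph of class $\nu$ with at most $N$ agents and a $\theta$-coupled database for which $\mathbb E\|\xi(t)\|^2\to\infty$ from every initial state. Every $Q_i$ is diagonal, and every $R_i$ has unit diagonal with $\|R_i-\mathbf I\|_\infty\le\theta$. The anisotropy is at most $N^{C_*}$, where $C_*$ is an absolute constant.

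*Proof.* Choose a large integer $b$ such that $\epsilon=4/b$ is admissible in Lemma 3 and $a(1-C\epsilon)>1$. Take $N$ large enough that $\theta<1$.

*1) The graph.* Let $h$ be the largest integer with $5b2^h\le N$, and put $L=bh+2^h$. An *arm* consists of layers $0,\dots,L$, where layer $k$ has $w_k$ nodes and
$$w_k=1\quad(\nu=1),\qquad w_k=2^{\max\{h-\lfloor k/b\rfloor,\,0\}}\quad(\nu=2,3).$$
For $\nu\le2$, join each node of layer $k-1$ to one node of layer $k$, distributing these edges equally. For $\nu=3$, join consecutive layers completely.

Connect the last nodes of two identical arms by an edge. The resulting graph is of class $\nu$ and has at most $5b2^h$ nodes. Number its layers $0,\dots,2L+1$, and write $k'=2L+1-k$ for the mirror image of $k$.

Let $1/\rho_k$ be the number of edges between layers $k-1$ and $k$. Along the first arm, $\rho_k$ is nondecreasing, and $\rho_k\le4\rho_{k-b}$ for $k>b$. Hence $\rho_k\le\epsilon r_k$ for $b<k\le L$. Also $r_L\ge2^h$ and $r_b\le2b\,2^{-(\nu-1)h}$, so
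$$\ln(r_L/r_b)\ge\nu\ln N-O_b(1).$$
Define $m_k$ and $g_k$ by (10) and (11). For large $N$, uniformly in $p$, Lemma 3 gives
$$\Big\{-\theta\sum_{k=1}^Lg_k\zeta_k:\ \zeta_k\in\mathcal Z_p\Big\}\supseteq\{z:|z|\le1+2/N\}.\tag{15}$$

Let $\hat{\mathcal L}$ be the Laplacian of the weighted path with resistances $\rho_1,\dots,\rho_{2L+1}$. If a node vector equals $y_k$ on each layer $k$, its image under $\mathcal L$ equals $(\hat{\mathcal L}y)_k/w_k$ on that layer.

*2) The weights.* Let $\Pi$ be the $p\times p$ signed cyclic shift with $\Pi^p=-\mathbf I$. It has an eigenvector $\chi$ with eigenvalue $e^{\mathrm i\pi/p}$.

Any $\zeta_k\in\mathcal Z_p$ is a convex combination of powers of this eigenvalue. The same combination of powers of $\Pi$ is a real matrix $G_k$ satisfying
$$\|G_k\|_\infty\le1,\qquad\|G_k^\top\|_\infty\le1,\qquad G_k\chi=\zeta_k\chi,\qquad G_k^\top\chi=\bar\zeta_k\chi .$$
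The vector $\zeta=(\zeta_1,\dots,\zeta_L)$ will be chosen below. Put $\zeta_0=0$ and $G_0=\mathbf 0$, and set $\zeta_{k'}=\bar\zeta_k$ and $G_{k'}=G_k^\top$ for $k\le L$.

For a small $\tau>0$, let $\mu_0=1/\tau$ and $\mu_k=m_k+\tau$ for $k\ge1$. Give each agent in layer $k$ the weights
$$Q=w_k\begin{bmatrix}\mu_k^{-1}\mathbf I_p&\mathbf 0\\\mathbf 0&\mu_{k'}^{-1}\mathbf I_p\end{bmatrix},\qquad
R=\begin{bmatrix}\mathbf I_p&\theta G_k\\\theta G_k^\top&\mathbf I_p\end{bmatrix}.$$
If $n$ is odd, append an uncoupled coordinate that repeats the first diagonal entries. These weights are positive definite, and the database is $\theta$-coupled.

Consider the vector equal to $(y_k\chi,\,y_{k'}\chi)$ on layer $k$, with a zero appended if $n$ is odd. It lies in the kernel of $P(\lambda)$ if
$$(\hat{\mathcal L}y)_k+\lambda\mu_k(y_k+\theta\zeta_ky_{k'})=0,\qquad0\le k\le2L+1.\tag{16}$$
Indeed, the two block equations at layer $k$ are equations $k$ and $k'$ of (16). By Lemma 1(b), it suffices to find a nonzero solution with $\lambda=\mathrm i+\tau$.

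*3) Reduction to one scalar condition.* Define $\mathcal T$ by
$$(\mathcal Ty)_0=y_0,\qquad(\mathcal Ty)_k=(\hat{\mathcal L}y)_k+\mathrm im_ky_k\quad(k\ge1).$$
All conductances $1/\rho_k$ lie in $[1,N^2]$, and $m_k\le N^2$. After deletion of row and column $0$, the Hermitian part of $\mathcal T$ is a grounded Laplacian, bounded below by $N^{-2}\mathbf I$. Thus $\|\mathcal T^{-1}\|_\infty\le N^{O(1)}$. Here and below, the exponents are absolute.

After equation $0$ is multiplied by $\tau/\lambda$, system (16) reads
$$\mathcal Ty+\mathrm i\theta\,(m_k\zeta_ky_{k'})_k+E_0(\zeta)y=0,\qquad\|E_0(\zeta)\|_\infty\le\tau N^{O(1)}.$$
For $j>L$, one has $m_j=0$ and $y_j-y_{j-1}=\rho_j\sum_{l\ge j}(\mathcal Ty)_l$. Hence, for $k\le L$, the difference $y_{k'}-y_L$ is a combination of the $(\mathcal Ty)_l$ with $l>L$, with coefficients in $[0,N]$. Subtracting the corresponding multiples of equations $l>L$ gives the equivalent system
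$$\big(\mathcal T+E(\zeta)\big)y=-\mathrm i\theta\,y_L\,(m_k\zeta_k)_k,\tag{17}$$
where $E$ is continuous and $\|E(\zeta)\|_\infty\le\tau N^{O(1)}$.

Take $\tau=N^{-C_1}$, with $C_1$ a sufficiently large absolute constant, and define
$$y(\zeta)=-\mathrm i\theta\big(\mathcal T+E(\zeta)\big)^{-1}(m_k\zeta_k)_k .$$
If $y_L(\zeta)=1$, this is a nonzero solution of (17).

*4) Closing the loop.* Let $\tilde y=-\mathrm i\theta\,\mathcal T^{-1}(m_k\zeta_k)_k$. Then $\tilde y_0=0$ and $\tilde y_j=\tilde y_L$ for $j>L$. Summation by parts with (11) gives
$$\sum_{k=1}^LU_k(\mathcal T\tilde y)_k=J_{L+1}\tilde y_L,$$
so $\tilde y_L=-\theta\sum_kg_k\zeta_k$. For $C_1$ large enough, a Neumann series therefore yields
$$\Big|y_L(\zeta)+\theta\sum_kg_k\zeta_k\Big|\le\frac1N\qquad\text{for all }\zeta\in\mathcal Z_p^L.\tag{18}$$

The disc $\mathbb D=\{z:|z-1|\le1/N\}$ lies in a triangle whose vertices have modulus at most $1+2/N$. Choose preimages of these vertices using (15), and interpolate affinely. This gives a continuous map $\zeta:\mathbb D\to\mathcal Z_p^L$ with $-\theta\sum_kg_k\zeta_k(z)=z$.

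By (18), the map $z\mapsto1+z-y_L(\zeta(z))$ sends $\mathbb D$ into itself. Brouwer's theorem provides a fixed point, at which $y_L=1$. Thus $P(\mathrm i+\tau)$ is singular. Finally, $\tau\le\mu_k\le1/\tau$ for all $k$, so the anisotropy is at most $N^{2C_1}$. ∎

The two theorems together answer Problem 1.

**Corollary 1.** Under Assumption 1, for $\nu\in\{1,2,3\}$ and $N\to\infty$,
$$\theta_\nu(N)=(1+o(1))\sqrt{\frac2{\nu\ln N}}.$$
Moreover, uniformly in $n\ge2$,
$$1-o(1)\le\theta_\nu(N,n)\sqrt{\frac{\nu\ln N}2}\le\frac1{\gamma_{\lfloor n/2\rfloor}}+o(1)\le\frac\pi2+o(1).$$

*Proof.* For the three classes, $\Omega$ can be taken no larger than $4N\ln(2N)$, $2N^2$ and $N^3$, respectively. Hence $\ln(1+\Omega)\le(\nu+o(1))\ln N$, and Theorem 1 gives the lower bounds. Theorem 2 gives the upper bound in dimension $n$. Since $N_0(a)$ is independent of $n$ and $\gamma_p\to1$, the formula for $\theta_\nu(N)$ follows. ∎

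**Remark 2.** The integer $\nu$ measures the available range of effective resistance. The largest resistance is of order $N$ in all three classes. The smallest resistance between two sets of nodes is of order $1$ on a path, $N^{-1}$ on a tree, and $N^{-2}$ on a general graph. Lemma 3 converts a range $N^\nu$ into a gain of about $\sqrt{(\nu/2)\ln N}$.

### C. Bounded Anisotropy

The admissible sets in [1] are finite, so a public bound on the anisotropy may be available. Such a bound removes the dependence on $N$. The proof uses the following known inequality, stated here for graph Laplacians.

**Lemma 4** ([8])**.** For $r\ge2$ and $y\in\mathbb C^N$, the number $\sum_v|y_v|^{r-2}\bar y_v(\mathcal Ly)_v$ lies in the closed sector $|\arg z|\le\varphi_r$, where $\cos\varphi_r=2\sqrt{r-1}/r$.

**Theorem 3.** Suppose that Assumption 1 holds.

(a) On every connected graph, a $\theta$-coupled database of anisotropy at most $\kappa$ gives $\xi(t)\to0$ a.s. and in mean square, provided that
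$$\theta<\Big[e\Big(1+\tfrac12\ln(n\kappa)\Big)\Big]^{-1/2}.\tag{19}$$

(b) There is an absolute constant $C$ such that, for all $n\ge2$ and all sufficiently large $\kappa$, some $(C/\sqrt{\ln\kappa})$-coupled database of anisotropy at most $\kappa$ on a path gives $\mathbb E\|\xi(t)\|^2\to\infty$.

*Proof.* Let $\lambda\neq0$ with $\operatorname{Re}\lambda\ge0$, and write $\|y\|_{r,m}^r=\sum_vm_v|y_v|^r$. If $y=H_m(\lambda)f$, then $(\mathcal Ly)_v+\lambda m_vy_v=\lambda m_vf_v$. Multiply this equation by $|y_v|^{r-2}\bar y_v$ and sum over $v$.

By Lemma 4, the left side has modulus at least $|\lambda|\cos\varphi_r\,\|y\|_{r,m}^r$. Hölder's inequality on the right side then gives
$$\|y\|_{r,m}\le\frac r{2\sqrt{r-1}}\|f\|_{r,m}\le\frac{\sqrt{r+2}}2\|f\|_{r,m}.$$
Now let $P(\lambda)x=0$, and put $X=\sum_v(\min_qm_v^q)\|x_v\|_\infty^r$. From (9),
$$X\le\sum_q\|x^q\|_{r,m^q}^r\le n\kappa\Big(\frac{\theta\sqrt{r+2}}2\Big)^rX .$$
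Choose $r=2+2\ln(n\kappa)$, so that $(n\kappa)^{1/r}\le\sqrt e$. Condition (19) then forces $X=0$, and Lemma 1(a) proves (a).

Part (b) is Theorem 2 with $a=2$, $\nu=1$ and $N=\lfloor\kappa^{1/C_*}\rfloor$. ∎

## IV. NUMERICAL EXAMPLES

The values in this section are evaluations of the formulas above. No simulation is involved.

### A. Unrestricted Diagonal Entries

The following values of $\theta$ are safe by Theorem 1, in every dimension.

| Agents at most | Paths | Trees | Connected graphs |
|---|---|---|---|
| $10$ | 0.35 | 0.34 | 0.32 |
| $10^3$ | 0.28 | 0.25 | 0.22 |
| $10^6$ | 0.24 | 0.20 | 0.17 |

Although no positive tolerance works for all sizes, divergence at a small $\theta$ requires a number of agents exponential in $\theta^{-2}$.

### B. Comparison with the Quadratic Certificate

Consider the four planar preferences
$$Q\in\big\{\mathrm{diag}\{1,\kappa\},\ \mathrm{diag}\{\kappa,1\}\big\},\qquad R=\begin{bmatrix}1&\pm\theta\\\pm\theta&1\end{bmatrix}.$$
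They are $\theta$-coupled and have anisotropy $\kappa$. After an arbitrary common change of coordinates, the condition of [4] asks for $W\succ0$ such that $WM+M^\top W\succ0$ for all four matrices $M=Q^{-1}R$.

This set of matrices is invariant under conjugation by signed permutations. By averaging, such a $W$ exists exactly when $W=\mathbf I$ works, that is, when $\theta<2\sqrt\kappa/(1+\kappa)$. Appending uncoupled coordinates gives the same obstruction for $n>2$.

| $\kappa$ | Quadratic threshold | Safe by (19), $n=2$ |
|---|---|---|
| $10^2$ | 0.198 | 0.317 |
| $10^4$ | 0.020 | 0.248 |
| $10^6$ | 0.002 | 0.211 |

For fixed $n$ and small $\theta$, the quadratic test covers anisotropies only up to order $\theta^{-2}$. By Theorem 3, the true range extends to $\exp(\Theta(\theta^{-2}))$.

## V. CONCLUSION

Under Assumption 1, the diagonal restriction of [1] can be replaced by the local rule (3), which leaves the diagonal entries free. Over all dimensions, the tolerance is asymptotic to $\sqrt{2/(\nu\ln N)}$, with $\nu=1,2,3$ for paths, trees and connected graphs. For the trees considered in [1], it is therefore asymptotic to $1/\sqrt{\ln N}$. With anisotropy at most $\kappa$ and fixed $n\ge2$, the tolerance for unlimited network size has order $1/\sqrt{\ln\kappa}$.

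Two leading constants remain undetermined: that of $\theta_\nu(N,n)$ in a fixed dimension, located here within a factor $\pi/2$, and that of the anisotropy law.

## APPENDIX

### Proof of Lemma 1

Stack the noises $\eta_i=\sum_{j\in\mathcal N_i}\eta_{ij}$ into $\eta$, and let $K_t=\mathrm{diag}\{K_{i,t}\}$. On $\mathcal H=\mathrm{range}(\mathcal B)$, equations (1) and (2) give
$$\xi(t+1)=(\mathbf I+c(t)A_t)\xi(t)+c(t)\mathcal BK_t\eta(t),$$
where $A_t=A+O(c(t))$ is deterministic and $A=-T\mathcal B\,\mathrm{diag}\{M_i^{-1}\}\mathcal B^\top|_{\mathcal H}$. Since $\alpha\le2$ and $\mathbb E[\mathcal X_{ij}^{-2}]<\infty$,
$$\mathbb E[\eta(t)\mid\mathcal F_t]=0,\qquad(\min_js_j)\mathbf I\preceq\mathrm{Cov}[\eta(t)\mid\mathcal F_t]\preceq C(1+\|\xi(t)\|^2)\mathbf I.\tag{20}$$
In particular, $\xi(t)$ has finite second moments at every time.

The nonzero eigenvalues of $A/T$ are those of $-\mathrm{diag}\{M_i^{-1}\}\mathcal B^\top\mathcal B$, namely the nonzero roots of $\det P$.

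Zero is not an eigenvalue of $A$. Indeed, $A\xi=0$ implies $\mathcal B^\top\xi=(M_iy)_i$ for some $y\in\mathbb R^n$. Summing over the agents gives $(\sum_iM_i)y=0$. This matrix is strictly diagonally dominant, so $y=0$. Then $\mathcal B^\top\xi=0$, and $\xi\in\mathcal H$ forces $\xi=0$.

(a) In this case $A$ is Hurwitz. Take $W\succ0$ with $A^\top W+WA=-\mathbf I$, and let $V_t=\xi^\top(t)W\xi(t)$. By (20), there is $\gamma>0$ such that, for all large $t$,
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-\gamma c(t))V_t+Cc^2(t).$$
Iteration with $c\in\ell_2\setminus\ell_1$ gives $\mathbb EV_t\to0$. The sequence $V_t+C\sum_{l\ge t}c^2(l)$ is eventually a nonnegative supermartingale, so $V_t$ converges a.s. Its limit is zero by Fatou's lemma.

(b) Choose $\gamma>0$ smaller than the largest real part of an eigenvalue of $A$, and different from all these real parts. Solve Lyapunov equations on the stable and unstable subspaces of $A-\gamma\mathbf I$. This gives a symmetric $W$, with a positive eigenvalue, such that $A^\top W+WA-2\gamma W\succ0$. Hence there is $t_0\ge1$ such that $K_{t_0-1}$ is invertible and
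$$(\mathbf I+c(t)A_t)^\top W(\mathbf I+c(t)A_t)\succeq(1+2\gamma c(t))W,\qquad t\ge t_0 .$$
Let $\Xi_t$ be the transition matrix from $t_0$ to $t$. Iterating this inequality from a vector on which the form $W$ is positive shows that
$$\|\Xi_t\|^2\ge C^{-1}\prod_{l=t_0}^{t-1}(1+2\gamma c(l))\to\infty .$$
By the lower bound in (20), $\mathbb E[\xi(t_0)\xi^\top(t_0)]$ is positive definite on $\mathcal H$. Since $\mathbb E[\xi(t)\mid\mathcal F_{t_0}]=\Xi_t\xi(t_0)$, Jensen's inequality gives $\mathbb E\|\xi(t)\|^2\ge C^{-1}\|\Xi_t\|^2\to\infty$. ∎
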